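\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Exact Credit Bounds and Service Curve Latencies for Credit Based Shapers with Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an output port in Time-Sensitive Networking with any number of classes under Credit Based Shapers. Control-data traffic is leaky-bucket constrained and freezes the credits, and the other competing classes are known only through their slopes and maximum packet lengths. For every class and all parameter values, we characterize the largest reachable credit and the smallest latency of a rate-latency service curve of maximal rate. Both have closed forms for the three highest classes. In general they are given by finitely many linear programs, and computing them is strongly NP-hard when the number of classes is part of the input. We give polynomial-time upper bounds that never exceed the earlier ones for this model and are within a factor of four of the exact values. The earlier bounds can be too large by an arbitrary factor already for the third class. We deduce response time, end-to-end and backlog bounds for networks with Asynchronous Traffic Shaping. The response time bound is the exact worst case when best-effort packets are the longest and the flows of the class can release their bursts, at least two packets in total, simultaneously.
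\end{abstract}

\section{Introduction}

Time-Sensitive Networking (TSN) provides delay guarantees with per-class mechanisms. The Credit Based Shaper (CBS) divides a link among Audio-Video Bridging (AVB) classes, and Asynchronous Traffic Shaping (ATS) restores the shape of every flow at each hop by means of interleaved regulators \cite{specht,leboudec}. Mohammadpour, Stai, Mohiuddin and Le Boudec \cite{source} analyzed the two together. They derived rate-latency service curves for two AVB classes in the presence of control-data traffic (CDT), and from these a response time bound, whose tightness they showed for the highest class under an assumption on packet lengths. Their other delay and backlog bounds all rest on these service curves.

The latency of such a curve is governed by an upper bound on the credit, which \cite{source} takes from \cite{azua}. A smaller bound, valid for any number of classes and tight for the first two, was proved in \cite{credit}; see also \cite{zhao}. For a port without CDT, Cao, Cuijpers, Bril and Lukkien \cite{cao16,cao18} obtained a delay bound that is smaller again from the third class on, and gave conditions under which it is tight. To our knowledge these are the best results that assume nothing about the arrivals of the competing classes. They leave the worst case undetermined from the third class on, and they do not determine the best latency in the presence of CDT, even for the first class.

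The goal of this paper is to close both gaps. The analyses above constrain the credits of the higher classes at the end of a waiting period. We require these classes to keep the line busy at every instant of it. This turns the worst case into a problem of staggering sawtooth functions. Our contributions, all for the model of Section~\ref{sec:model}, are the following.

i) We characterize the largest credit of every class, and obtain a service curve with the largest possible rate and the smallest latency for that rate (Theorem~\ref{thm:main}). Even for two classes, the latency is strictly below those of \cite{source,credit} when CDT has positive rate and the class has sufficiently long packets.

ii) We reduce the exact value to finitely many linear programs, and prove that computing it is strongly NP-hard for an unbounded number of classes (Theorem~\ref{thm:exact}).

iii) We give an explicit bound that is exact for the first three classes and within a factor of four for all classes. We also determine exactly when the bound of Cao et al.\ is tight (Theorem~\ref{thm:explicit}).

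iv) We extend the response time bound of \cite{source} to all classes with the new latency, and give conditions under which it is the exact worst case (Theorem~\ref{thm:response}).

Sums of sawtooth functions also arise in inventory staggering \cite{gallego,alon}, where the periods are fixed and the peak is minimized. We borrow from inventory theory the ideas of rounding periods to powers of two \cite{roundy} and of proving hardness by a partition problem \cite{gallego}.

Section~\ref{sec:model} sets out the model, and Sections~\ref{sec:delay} and~\ref{sec:backlog} state the delay and backlog bounds. Section~\ref{sec:case} compares them with earlier bounds on examples. The proofs are in the appendices.

\section{System Model}\label{sec:model}

We use the model of \cite{source}, with $p\ge1$ AVB classes in place of two. We fix an output port and omit its index.

\subsection{Architecture of an Output Port}

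The line has rate $c$. It serves FIFO queues for CDT, for AVB classes $1,\dots,p$, and for best-effort (BE) traffic, in decreasing order of priority. Class $j$ has idle slope $I_j>0$, send slope $I_j-c$ and credit $V_j(t)$, and $\sum_jI_j<c$. A queue is \emph{eligible} if it is non-empty and, in the case of an AVB class, its credit is non-negative. Whenever the line is free, the highest eligible queue sends a packet, without preemption.

All credits are frozen while CDT is sent. At other times, $V_j$ has slope $I_j-c$ if class $j$ transmits. If it does not, $V_j$ has slope $I_j$ when the queue is non-empty or $V_j<0$, and otherwise stays at zero. A positive credit is reset to zero when a transmission of the class ends and leaves its queue empty. Simultaneous events are processed in the order: end of transmission and reset, arrivals, selection. At time $0$ the queues are empty and the credits are zero. Finitely many packets arrive in any bounded interval.

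Packets of class $j$ have any length in $(0,L_j]$, and BE packets any length in $(0,L_E]$, with $L_j,L_E>0$. CDT is constrained only by the arrival curve $rt+b$, where $0\le r<c$ and either $b>0$ or $r=b=0$. Worst cases are suprema over all trajectories of this model. Further information, such as minimum packet lengths or arrival curves of competing classes, leaves our upper bounds valid but may allow smaller ones.

\subsection{Flow Regulation}

For the response time and backlog bounds, the flows of the class under study are regulated at their source and by an interleaved regulator before each CBS queue. Flow $f$ has packet lengths in $[M_f,L_f]$. Under leaky bucket (LB) regulation it has arrival curve $r_ft+b_f$, and we put $\psi_f=M_f$. Under length rate quotient (LRQ) regulation, a packet of length $l$ is followed by a pause of at least $l/r_f$, and we put $b_f=\psi_f=L_f$. The sums of $r_f$ and of $b_f$ over the flows of the class at the port are $\rho$ and $b^{\rm tot}$.

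\subsection{Other Notation and Definitions}

Let $i$ be the class under study. Its $n$th packet has length $l_n$, arrives at $A_n$ and starts transmission at $Q_n$. It reaches the next node at most $l_n/c+T^{\rm var}$ after $Q_n$; the time from $A_n$ to this reception is its \emph{response time}. Let $N(t)$ count the bits of class $i$ that arrive in $[0,t)$, and $O(t)$ those sent in $[0,t]$. The port offers the rate-latency service curve $(R,T)$ if, on every trajectory and for every $t$,
\[
O(t)\ge\min_{0\le s\le t}\{N(s)+R[t-s-T]^+\}.
\]

For a set $J$ of classes, write $I(J)=\sum_{j\in J}I_j$ and $L(J)=\sum_{j\in J}L_j$. Put $P_j=L_j/I_j$ and
\begin{gather*}
H_i=\{1,\dots,i-1\},\qquad d_i=c-I(H_i),\\
\bar L_i=\max\{L_E,L_{i+1},\dots,L_p\}.
\end{gather*}

A \emph{grid} for class $j$ is a locally finite set $G_j\subset\mathbb R$, unbounded in both directions, whose gaps have length at most $P_j$. Its \emph{age} at $\tau$ is
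\[
a_j(\tau)=\tau-\max\{g\in G_j:g\le\tau\}\in[0,P_j).
\]
Given $d>0$ and a grid for each $j\in J$, let
\begin{equation}\label{eq:Z}
Z(\tau)=d\tau+\sum_{j\in J}I_ja_j(\tau).
\end{equation}
The \emph{value} of the grids is $\inf_{\tau\ge0}Z(\tau)$, and $F(J,d)\in[0,L(J)]$ is the supremum of the value over all choices of grids. Finally,
\begin{equation}\label{eq:W}
\Phi_i=F(H_i,d_i),\qquad W_i=\frac{\bar L_i+\Phi_i}{d_i}.
\end{equation}
In the proofs, $\tau$ runs backwards from the end of a waiting period, and a gap of length $x$ in $G_j$ stands for a packet of $I_jx$ bits.

\section{Delay Bounds in TSN}\label{sec:delay}

We first express the service curve through $\Phi_i$, then show how to evaluate $\Phi_i$, and finally turn to per-flow delays.

\subsection{Service Curve Offered to an AVB Class}

\begin{theorem}\label{thm:main}
For every class $i$ and all parameter values:

(a) The supremum of $V_i(t)$ over all trajectories and times is $I_iW_i$.

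(b) The port offers to class $i$ the rate-latency service curve
\begin{equation}\label{eq:RT}
R_i=\frac{I_i(c-r)}{c},\quad
T_i=\frac{1}{c-r}\Big(cW_i+b+\frac{r\lambda_i}{c}\Big),
\end{equation}
where
\begin{equation}\label{eq:lambda}
\lambda_i=\max\Big\{L_E,\ \max_{j\ne i}L_j,\ \min\Big(L_i,\frac{cI_iW_i}{c-I_i}\Big)\Big\}.
\end{equation}

(c) It offers no rate-latency service curve with rate above $R_i$, and none with rate $R_i$ and latency below $T_i$.
\end{theorem}
See Appendix~\ref{app:main} for the proof.

\begin{remark}
The curves of \cite{source,credit} have the form \eqref{eq:RT}, with an upper bound in place of $W_i$ and the longest non-CDT packet in place of $\lambda_i$. The last term of \eqref{eq:lambda} reflects that a packet of class $i$ can hold back CDT just before a fresh backlog period of the class only if it leaves a non-negative credit. For example, $\lambda_1=\bar L_1$ whenever $I_1\le c/2$, however large $L_1$ is.
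\end{remark}

\subsection{Exact Computation of the Latency}

\begin{theorem}\label{thm:exact}
(a) The supremum defining $\Phi_i$ is attained. It equals $d_i/c$ times the largest optimum of the linear programs
\begin{equation}\label{eq:LP}
\begin{gathered}
\text{maximize }\textstyle\sum_{k=1}^{\kappa}l_k\ \text{ subject to }\ 0\le l_k\le L_{j_k},\\
c\sum_{m<k,\ j_m=j_k}l_m\le I_{j_k}\sum_{m<k}l_m\quad(1\le k\le\kappa),
\end{gathered}
\end{equation}
where $(j_1,\dots,j_\kappa)$ ranges over the words on $H_i$ of length
$\kappa\le\sum_{j\in H_i}\big(2\lceil L(H_i)/(d_iP_j)\rceil+1\big)$.

(b) If the number of classes is part of the input, deciding whether $\Phi_i$ is at least a given rational number is strongly NP-hard. The same holds for the largest credit and for $T_i$, even without CDT.
\end{theorem}
See Appendix~\ref{app:exact} for the proof.

\subsection{Explicit Bounds on the Latency}

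For a set $J$ of classes and $d>0$, let
\begin{equation}\label{eq:K}
K(J,d)=\frac{dL(J)+\sum_{\{j,k\}\subseteq J}I_jI_k\max(P_j,P_k)}{d+I(J)},
\end{equation}
where the sum is over unordered pairs of distinct classes. The earlier bounds can be written in this notation. Cao et al.\ use in place of $\Phi_i$ the largest, over all orderings of $H_i$, of $\sum_k(d_i+\sum_{j\text{ before }k}I_j)L_k/c$. This is $K(H_i,d_i)$, reached by ordering by increasing $P_j$. The bound of \cite{credit,zhao} uses $\sum_{j<i}(c-I_j)L_j/c$, which is the same expression with $P_j+P_k$ in place of $\max(P_j,P_k)$.

List $H_i$ by non-increasing $P_j$, and define
\begin{equation}\label{eq:Psi}
\Psi_i=\min\sum_{s}K\big(J_s,\ d_i+I(J_1\cup\dots\cup J_{s-1})\big),
\end{equation}
where the minimum is over all ways of cutting the list into consecutive blocks $J_1,J_2,\dots$. Each term depends only on the two ends of its block, so $\Psi_i$ is the length of a shortest path in an acyclic graph with $i$ vertices.

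\begin{theorem}\label{thm:explicit}
(a) $\Phi_i\le\Psi_i\le\min\{4\Phi_i,\ K(H_i,d_i)\}$.

(b) $\Phi_i=K(H_i,d_i)$ if and only if $cP_j\ge L(H_i)$ for every $j\in H_i$.

(c) $\Phi_i=\Psi_i$ for $i\le3$. Thus $\Phi_1=0$, $\Phi_2=(c-I_1)L_1/c$ and, if $\{h,k\}=\{1,2\}$ with $P_h\le P_k$,
\begin{equation}\label{eq:three}
\begin{split}
\Phi_3=\min\Big\{&\frac{(c-I_k)L_k+d_3L_h}{c},\\
&\frac{d_3L_k}{c-I_h}+\frac{(c-I_h)L_h}{c}\Big\}.
\end{split}
\end{equation}
\end{theorem}
See Appendix~\ref{app:explicit} for the proof. Using $\Psi_i$ for $\Phi_i$ in \eqref{eq:W}--\eqref{eq:lambda} gives a valid credit bound and a valid latency, each at most four times the exact one. The credits of classes $1$ and $2$ are known from \cite{credit}, and sufficient conditions for the equality in (b) from \cite{cao16,cao18}.

\begin{remark}
The earlier bounds have no constant-factor guarantee. Take $I_j=c(1-\eta)\eta^{j-1}$ with $0<\eta<1$, and $L_j=L$ for $j<i$, where $i\ge3$. Blocks of one class give $\Phi_i\le(i-1)\eta L$, whereas the pairs containing class $1$ give $K(H_i,d_i)\ge(i-2)(1-\eta)L$. If $\bar L_i=\eta L$, the ratio of the earlier credit bounds to the exact credit tends to infinity as $\eta\to0$. Even if $\bar L_i=L$, its limit is at least $i-1$.
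\end{remark}

\subsection{Response Time at the Port}

\begin{theorem}\label{thm:response}
If $\rho\le R_i$, the response time of flow $f$ of class $i$ is at most
\begin{equation}\label{eq:S}
S(f)=T_i+\frac{b^{\rm tot}-\psi_f}{R_i}+\frac{\psi_f}{c}+T^{\rm var}.
\end{equation}
Suppose moreover that $b^{\rm tot}>\psi_f$, and that the flows can deliver $b^{\rm tot}$ bits at one instant, ending with a packet of $f$ of length $\psi_f$. Then the worst-case response time is at least $S(f)-r(\lambda_i-L_E)/(c(c-r))$. In particular it equals $S(f)$ if $r=0$ or $\lambda_i=L_E$. It also equals $S(f)$ if $\lambda_i=L_j$ for some $j\ne i$ with $b^{\rm tot}-\psi_f\ge I_iP_j$.
\end{theorem}
See Appendix~\ref{app:response} for the proof. The passage from a service curve to \eqref{eq:S} is due to \cite{source}, and \cite{nodal} extends it to other traffic constraints. The hypotheses on the bursts hold for any two or more LRQ flows, and $\lambda_i=L_E$ holds whenever BE packets are the longest.

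\subsection{End-to-End Delay}

By \cite[Theorem~5]{leboudec}, if regulated flows cross a FIFO system and then a minimal interleaved regulator with the same constraints, the combination has the same worst-case delay as the FIFO system alone. Let $f$ cross ports $1,\dots,m$, each satisfying $\rho\le R_i$, and let $S_s$ be the bound \eqref{eq:S} at port $s$. Let $\mathcal F_s$ be the set of flows that share with $f$ both its queue at port $s$ and the next regulator. Let $T^{\rm proc}_s$ bound the FIFO processing delay before that regulator. As in \cite{source}, the end-to-end delay of $f$ is at most
\[
\sum_{s<m}\Big(\max_{f'\in\mathcal F_s}S_s(f')+T_s^{\rm proc}\Big)+S_m(f).
\]
Every reduction of a latency $T_i$ on the path carries over in full. We do not claim that this sum is tight.

\section{Backlog Bounds}\label{sec:backlog}

The backlog is bounded by the vertical distance between an arrival curve and a service curve \cite{book}. Hence, if $\rho\le R_i$, the queue of class $i$ holds at most $b^{\rm tot}+\rho T_i$ bits. The backlog bound of \cite{source} for an interleaved regulator uses the CBS only through its service curve and \eqref{eq:S}. It therefore holds for every class with the parameters \eqref{eq:RT}.

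\section{Case Study}\label{sec:case}

In all examples $c=100$~Mbps.

\subsection{Latency of the Highest Class}

Take the port studied in \cite{source}, with $p=1$, $I_1=50$~Mbps, $r=20$~Mbps, $b=4$~Kb and $L_E=2$~Kb, but allow packets of $L_1=12$~Kb. The latency given by \cite{source,credit} is $105~\mu$s. Theorem~\ref{thm:main} gives $80~\mu$s, and no smaller value is valid at rate $R_1$.

\subsection{Third and Fourth Classes}

Configuration I is the one in \cite{credit}. It has idle slopes $(50,15,10)$~Mbps, maximum lengths $(1.6,12,4)$~Kb and $L_E=8$~Kb. Configuration II has idle slopes $(60,24,10,5)$~Mbps and all maximum lengths equal to $12$~Kb. Table~\ref{tab} shows $W_i$, which is the latency in the absence of CDT.

\begin{table}[h]
\centering
\caption{Bounds on $W_i$, in $\mu$s.}\label{tab}
\begin{tabular}{ccccc}
\hline
Configuration & Class & \cite{credit,zhao} & \cite{cao16,cao18} & Using $\Psi_i$\\
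\hline
I & 3 & 542.9 & 536.0 & 491.4\\
II & 3 & 1620 & 1440 & 1350\\
II & 4 & 6120 & 5240 & 4350\\
\hline
\end{tabular}
\end{table}

The first two entries of the last column are exact by Theorem~\ref{thm:explicit}(c). So is the third, because the following grids, in $\mu$s, have value $\Psi_4=14.1$~Kb. Class $3$ has $750+1200\mathbb Z$. Class $2$ has the points $300-500k$ and $\{550,1050,1400\}+1200k$ for $k\ge0$. The grid of class $1$ avoids $(z-80,z+120)$ for $z=0$ and for each positive point $z$ of the other two grids.

\section{Conclusion}

For a port with frozen credits and leaky-bucket CDT, whose competing classes are known only through slopes and maximum packet lengths, we have determined the largest credit and the best latency at maximal rate of every CBS class. They are explicit for the first three classes. For the others we have given an exact finite computation and a polynomial-time bound within a factor of four. It remains open how far this factor can be reduced, and what the worst case is when competing classes have minimum packet lengths.

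\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout the appendices we write $H$ for $H_i$, and $d$ for $d_i$ unless $d$ is declared arbitrary. The three lemmas used in the proof follow it.

\begin{proof}
Let the \emph{virtual time} $\theta(t)$ be the length of the part of $[0,t]$ in which no CDT is sent. CDT freezes all credits and interrupts no packet. Hence, read in virtual time, a trajectory is a trajectory of the port without CDT. Conversely, any trajectory without CDT can be combined with any admissible CDT input: an arrival scheduled at virtual time $v$ is placed at the first real time at which $\theta=v$.

\emph{Step 1: upper bound on the credit.} Work in virtual time, and let $V_i(t)>0$. The line is busy just before $t$. Go back from $t$ through consecutive transmissions of classes $1,\dots,i$, until reaching an idle period, time $0$, or a packet of lower priority. In the last case, go back further to the start of that packet. Take the instant reached as the new origin. There all credits $V_j$ with $j\le i$ are at most zero, since a class with positive credit is eligible.

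Let $x_j(u)$ be the number of bits of class $j$ sent in $[0,u]$. Then $V_j(u)\le I_ju-x_j(u)$ for $j\le i$. In particular, a packet of class $j\in H$ that starts at $q$ satisfies $x_j(q)\le I_jq$. Lemma~\ref{lem:up}, with $\Theta=t$ and $\ell=\bar L_i+x_i(t)$, gives $dt\le\Phi_i+\bar L_i+x_i(t)$. As $I_i<d$,
\[
V_i(t)\le I_it-x_i(t)\le I_iW_i-(1-I_i/d)x_i(t)\le I_iW_i .
\]

\emph{Step 2: the service curve.} This step refines the argument of \cite{source}. Work in real time, fix $t$, and let $s\le t$ be the last time with $O(s)=N(s)$ and $V_i(s)=0$. In $(s,t]$ there is no reset, and class $i$ is backlogged or has negative credit. If $\Gamma(s,t)$ denotes the number of CDT bits sent in $[s,t]$, then
\begin{equation}\label{eq:balance}
O(t)-N(s)=I_i\big(t-s-\Gamma(s,t)/c\big)-V_i(t).
\end{equation}

Let $s'\le s$ be the last time at which all CDT that arrived strictly earlier has been sent. In $(s',s]$ the line is busy and no non-CDT packet starts. So the non-CDT bits sent in $[s',s]$, say $\lambda$ of them, belong to one packet.

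We claim that $\lambda\le\lambda_i$. This is clear unless $\lambda>0$ and the packet is of class $i$. In that case it ends by time $s$, and the credit is frozen from its end until $s$. Since $V_i(s)=0$, the packet left a non-negative credit. Its length $l\ge\lambda$ therefore satisfies $(c-I_i)l/c\le I_iW_i$ by Step~1, which proves the claim.

Now $\Gamma(s',t)\le b+r(t-s')$ and $s-s'=(\Gamma(s',s)+\lambda)/c$. Since $r<c$, it follows that
\[
\Gamma(s,t)\le b+r(t-s)+r\lambda_i/c .
\]
With \eqref{eq:balance} and Step~1 this gives $O(t)-N(s)\ge R_i(t-s-T_i)$. Also $O(t)\ge N(s)$, so (b) holds.

\emph{Step 3: a worst-case round.} Work in virtual time. Let $\epsilon>0$ be small, and write $o(1)$ for terms that vanish with $\epsilon$. Fix $X>0$. A \emph{round} starts at a time $v$ at which the line is free, the queues are empty, $V_i=0$, and every other class $j$ has zero credit or satisfies $X\ge I_iP_j$. A credit is never below $-(c-I_j)L_j/c$, so all the other credits are back at zero strictly before $v'=v+X/I_i$.

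At time $v$ a batch of class $i$ arrives, consisting of $X$ bits followed by a \emph{tagged} packet. The $X$ bits are sent strictly before $v'$, and the credit then stays negative until it returns to zero at $v'$. At $v'-\epsilon$, a lower-priority packet of length $\bar L_i$ arrives and starts at once. At $v'$, the packets of Lemma~\ref{lem:down} arrive, built from grids of value at least $\Phi_i-\epsilon$ and with $\ell=\bar L_i-c\epsilon$. By that lemma, the tagged packet starts no earlier than
\begin{equation}\label{eq:round}
v+X/I_i+W_i-o(1),
\end{equation}
and all other queues are then empty. Its class then has credit at least $I_iW_i-o(1)$. Together with Step~1 this proves (a).

\emph{Step 4: adding CDT.} Consider a scenario whose last round starts at the end of a \emph{lead} packet of length $\lambda$. If $b>0$, let a CDT packet of $\epsilon$ bits arrive every $\epsilon/r$ time units (none if $r=0$). Let $b-\epsilon$ further CDT bits arrive at the real time $t^*$ at which the last batch arrives. This input conforms to $rt+b$.

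When a non-CDT packet starts, at real time $q$, all CDT that has arrived has been sent. Thus
\begin{equation}\label{eq:real}
c\,(q-\theta(q))=rq+b\,\mathbf 1\{q\ge t^*\}+o(1).
\end{equation}
Consequently, a packet of length $\lambda$ that starts before $t^*$ and ends at virtual time $v$ ends at real time
\begin{equation}\label{eq:end}
\frac{cv-r\lambda/c}{c-r}+o(1).
\end{equation}
Let $n$ be the last tagged packet. Apply \eqref{eq:end} to the lead packet, and \eqref{eq:round} and \eqref{eq:real} to packet $n$. This gives
\begin{equation}\label{eq:lower}
Q_n-A_n\ge\frac X{R_i}+T_i-\frac{r(\lambda_i-\lambda)}{c(c-r)}-o(1).
\end{equation}

\emph{Step 5: optimality.} Take $X\ge I_i\max_jP_j$. Suppose that the port offers the curve $(R,T)$. Let a lead packet from BE or from a class other than $i$ arrive at time $0$, followed by one round. Lemma~\ref{lem:maxplus} gives $Q_n-A_n\le T+X/R$. Comparing with \eqref{eq:lower} as $X\to\infty$ shows that $R\le R_i$.

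Now let $R=R_i$. If $\lambda_i=L_E$, or $\lambda_i=L_j$ with $j\ne i$, the same scenario with $\lambda=\lambda_i$ gives $T\ge T_i$.

Otherwise $\lambda_i$ is the last term of \eqref{eq:lambda}. Fix $0<\lambda<\lambda_i$, so that
\[
\gamma=W_i+\lambda/c-\lambda/I_i>0 .
\]
Run rounds $0,\dots,k^*$ from time $0$, with tagged packets of length $\lambda$, each round starting when the previous tagged packet ends. This is legitimate for small $\epsilon$: a tagged packet leaves a credit of at least $I_i\gamma-o(1)>0$, which is reset to zero. By \eqref{eq:round}, each round lasts at least $(X+\lambda)/I_i+\gamma-o(1)$ in virtual time.

Let $t_k$ be the real starting time of round $k$. Then $t_0=0$, and $t_k$ is given by \eqref{eq:end} for $k\ge1$. Choose $k^*\ge1$ with $ck^*\gamma>r\lambda/c$, and then $\epsilon$ small. We obtain
\[
t_{k^*}-t_k\ge(k^*-k)(X+\lambda)/R_i\qquad(0\le k\le k^*).
\]
Hence $A_m+\sum_{k=m}^{n-1}l_k/R_i\le A_n+X/R_i$ for all $m\le n$, and Lemma~\ref{lem:maxplus} again gives $Q_n-A_n\le T+X/R_i$. Use \eqref{eq:lower}, and let $\epsilon\to0$ and then $\lambda\to\lambda_i$, to get $T\ge T_i$.
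\end{proof}

In the next two lemmas we reflect the grids about a horizon $\Theta$. Put $G_j'=\Theta-G_j$ and $\nu_j(u)=\min\{g\in G'_j:g\ge u\}$. Then $a_j(\Theta-u)=\nu_j(u)-u$, so
\begin{equation}\label{eq:reflect}
Z(\Theta-u)=d\Theta-cu+\sum_{j\in H}I_j\nu_j(u).
\end{equation}

\begin{lemma}\label{lem:up}
Let packets be sent back to back at rate $c$ from time $0$ until at least time $\Theta$, and let $x_j(u)$ count the bits of class $j$ sent in $[0,u]$. Suppose that at most $\ell$ of the bits sent in $[0,\Theta]$ come from outside $H$, and that every packet of a class $j\in H$ starting at a time $q<\Theta$ satisfies $x_j(q)\le I_jq$. Then there are grids for $H$ of value at least $d\Theta-\ell$.
\end{lemma}
\begin{proof}
Let $G'_j$ consist of $0$ and of the cumulative lengths, divided by $I_j$, of the class $j$ packets that start before $\Theta$. Extend it in both directions with gaps $P_j$.

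Let $0\le u\le\Theta$. The last class $j$ packet that starts before $u$, if there is one, corresponds to a gap $(g,g')$ with $g=x_j(q)/I_j\le q<u$. So $x_j(u)\le I_jg'\le I_j\nu_j(u)$. If there is none, $x_j(u)=0\le I_j\nu_j(u)$. Summing gives $cu\le\ell+\sum_jI_j\nu_j(u)$. This also holds for $u<0$, since $\nu_j(u)\ge u$ and $I(H)<c$. The claim follows from \eqref{eq:reflect}.
\end{proof}

\begin{lemma}\label{lem:down}
Take grids for $H$ of value $Y$, and $\ell\ge0$ with $\Theta=(\ell+Y)/d>0$. For each $j\in H$, cut $[0,\nu_j(\Theta)]$ at the points of $G'_j$. Turn each piece $[g,g']$ into a class $j$ packet with length $I_j(g'-g)\le L_j$ and \emph{label} $g<\Theta$.

(i) For $0<u\le\Theta$, the packets with label below $u$ have total length at least $cu-\ell$.

(ii) In a port without CDT, let these be the only packets of $H$. Let them arrive at time $0$, in order of label, when the credits of $H$ are zero and a packet from outside $H$ has $\ell>0$ bits left to send. Let $u$ be the first time at which the line is free and no class of $H$ is eligible. Then $u\ge\Theta$, and all these packets have been sent by time $u$.
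\end{lemma}
\begin{proof}
The total length in (i) is $\sum_jI_j\nu_j(u)$. It is at least $cu-\ell$ by \eqref{eq:reflect}, because $Z\ge Y=d\Theta-\ell$ on $[0,\infty)$.

For (ii), a class $j$ packet with label $g$ has $I_jg$ bits of its class ahead of it. If it waits at the head of its queue at time $u$, with the line free, the credit is $I_j(u-g)$. So all packets with label at most $u$ have been sent by time $u$. If $u<\Theta$, choose $u'\in(u,\Theta]$ with no label in $(u,u')$. By (i), $cu\ge\ell+(cu'-\ell)$, a contradiction. Hence $u\ge\Theta$, and $u$ exceeds every label.
\end{proof}

The last lemma is from \cite{source}; we include its short proof.

\begin{lemma}\label{lem:maxplus}
If the port offers the curve $(R,T)$, then for every $n$ there is an $m\le n$ with $Q_n\le A_m+T+\sum_{k=m}^{n-1}l_k/R$.
\end{lemma}
\begin{proof}
Take $s$ with $O(Q_n)\ge N(s)+R[Q_n-s-T]^+$. Since $O(Q_n)=\sum_{k<n}l_k$, we have $s\le A_n$. Let $m$ be the first packet with $A_m\ge s$. Then $N(s)=\sum_{k<m}l_k$, and so $\sum_{k=m}^{n-1}l_k\ge R(Q_n-A_m-T)$.
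\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}[Proof of (a)]
Send the non-zero packets of a feasible point of \eqref{eq:LP} back to back. Lemma~\ref{lem:up} with $\ell=0$ yields grids of value at least $(d/c)\sum_kl_k$.

Conversely, take grids of value $Y>0$, and put $\Theta=Y/d\le L(H)/d$. As long as three consecutive points of $G'_j\cap(0,\Theta)$ lie in an interval of length $P_j$, delete the middle one. This preserves the grid property and decreases no age, so the value stays at least $Y$. At most $2\lceil\Theta/P_j\rceil$ points remain in $(0,\Theta)$.

Form the packets of Lemma~\ref{lem:down} with this $\Theta$ and $\ell=0$, and sort them by label. Their number is within the stated limit. Part (i) of the lemma applies, as it only uses $Z\ge Y$. A class $j$ packet with label $g$ is therefore preceded by at least $cg$ bits, of which exactly $I_jg$ are of its own class. So \eqref{eq:LP} is satisfied, and the total length is at least $c\Theta=(c/d)Y$.

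There are finitely many programs, each with a compact feasible set. The formula and the attainment follow.
\end{proof}

\begin{proof}[Proof of (b)]
We reduce from 3-Partition, which is strongly NP-complete \cite{garey}. We are given positive integers $w_1,\dots,w_n$, where $n=3m$, with sum $mB$ and each strictly between $B/4$ and $B/2$. The question is whether they can be split into $m$ sets of sum $B$.

Put $c=1$ and $P=2(m+1)B$. The set $H$ consists of a class $h$ with $I_h=1/2$ and $L_h=B$, and of classes $k=1,\dots,n$ with $I_k=w_k/P$ and $L_k=w_k$. Thus $P_h=2B$, $P_k=P$ and $d=B/P$. Take $I_i=d/2$, $L_i=L_E=B$ and no CDT. Put $I_0=d$ and $a_0(\tau)=\tau$, so that $\sum_{k=0}^nI_k=1/2$. We show that a partition exists if and only if $\Phi_i\ge Y_0$, where
\[
Y_0=P\sum_{0\le j<k\le n}I_jI_k+\frac14\Big(\frac P2+B\Big).
\]
All these numbers have polynomially bounded numerators and denominators. The largest credit and $T_i$ are increasing affine functions of $\Phi_i$ here, so this proves (b).

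\emph{An inequality.} Fix grids of value $Y$. Put $\tau_0=0$, and for $k\ge1$ let $\tau_k$ be the first non-negative point of $G_k$. For $0\le k\le n$ and $\tau\ge0$,
\begin{equation}\label{eq:h1}
a_k(\tau)\le\tau-\tau_k+P\,\mathbf 1\{\tau<\tau_k\}.
\end{equation}
In particular, $a_j(\tau_k)+a_k(\tau_j)\le P$ for $j\ne k$.

Let $g_0<0\le g_1<g_2<\cdots$ be consecutive points of $G_h$. Let $U$ be uniform on $(g_0,g_0+P]$, and let $\nu$ be the first point of $G_h$ not below $U$. It takes the values $g_1,\dots,g_\kappa$, each with positive probability, where $g_\kappa\ge g_0+P$.

Split the range of $U$ into $m+1$ half-open windows of length $2B$. If $g$ is the last point of $G_h$ in a window, then $\nu-U\le(g-U)\bmod 2B$ on that window. Hence
\begin{equation}\label{eq:h2}
\mathbb E[\nu-U]\le B .
\end{equation}
Moreover, $\nu<\tau_k$ implies $U\le\tau_k-a_h(\tau_k)$, so
\begin{equation}\label{eq:h3}
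P\Pr(\nu<\tau_k)\le\tau_k-a_h(\tau_k)-g_0 .
\end{equation}
Together, \eqref{eq:h1}--\eqref{eq:h3} give
\[
\mathbb E\,a_k(\nu)+a_h(\tau_k)\le\mathbb E\nu-g_0\le P/2+B.
\]
Averaging $Z$ with weights that sum to one, we find
\begin{align}
Y&\le\sum_{k=0}^nI_kZ(\tau_k)+\tfrac12\mathbb E\,Z(\nu)\nonumber\\
&=\sum_{0\le j<k\le n}I_jI_k\big(a_j(\tau_k)+a_k(\tau_j)\big)\nonumber\\
&\quad+\tfrac12\sum_{k=0}^nI_k\big(a_h(\tau_k)+\mathbb E\,a_k(\nu)\big)\le Y_0 .\label{eq:h4}
\end{align}

\emph{Equality gives a partition.} If $\Phi_i\ge Y_0$, then by (a) some grids have value $Y_0$, and every inequality used in \eqref{eq:h4} is an equality. So $Z(g_s)=Z(0)$ for $1\le s\le\kappa$, and \eqref{eq:h1} is an equality at each of these $g_s$. The pair $(0,k)$ gives $a_k(0)=P-\tau_k$, and \eqref{eq:h3} for $k=0$ gives $a_h(0)=-g_0$.

Let $X_s=\{k\ge1:\tau_k\le g_s\}$. The equation $Z(g_s)=Z(0)$ now reads
\[
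\sum_{k\in X_s}w_k=\frac{g_s+g_0}{2}.
\]
For $s=1$ this gives $0\le g_1+g_0\le2g_0+2B$. For $s=\kappa$ it gives $2mB\ge g_\kappa+g_0\ge2g_0+P$. Therefore $g_0=-B$ and $g_\kappa=g_0+P$.

Equality in \eqref{eq:h2} then reads $\sum_{s=1}^\kappa(g_s-g_{s-1})^2=2BP$. These gaps sum to $P$ and are at most $2B$, so they all equal $2B$. Thus the nested sets $X_1,\dots,X_{m+1}$ have weights $0,B,\dots,mB$, and their differences form a partition.

\emph{A partition gives equality.} Order the items within each set. If $k$ is in the $s$th set, let $\tau_k$ be $(2s-1)B$ plus the weight of the items of that set up to and including $k$. Take $G_k=\tau_k+P\mathbb Z$ and $G_h=B+2B\mathbb Z$.

The function $Z$ has slope $1$ between its jumps. In $(0,P]$, each downward jump equals the time elapsed since the previous jump, or since $0$. Also $Z(\tau+P)=Z(\tau)+dP$. So the value is $Z(0)$, and it is taken at every $\tau_k$ and at $g_1,\dots,g_{m+1}$. The $\tau_k$ are distinct and lie outside $G_h$, \eqref{eq:h1} is an equality on $[0,P)$, and \eqref{eq:h2} and \eqref{eq:h3} are equalities. By \eqref{eq:h4}, the value is $Y_0$.
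\end{proof}

\section{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}

\begin{proof}[Proof of (a)]
Applying Lemma~\ref{lem:sub} below repeatedly, and Lemma~\ref{lem:pair} to each block, gives $\Phi_i\le\Psi_i$. A single block gives $\Psi_i\le K(H,d)$. It remains to prove $\Psi_i\le4\Phi_i$.

For $k\in\mathbb Z$, let
\begin{gather*}
J_k=\{j\in H:2^{k+1}\le P_j<2^{k+2}\},\\
\delta_k=d+\textstyle\sum_{l>k}I(J_l).
\end{gather*}
Consider the list of weights made of $\delta_k$ and of the $I_j$ with $j\in J_k$. Let $e_k$ be the sum of the products of all pairs in this list, divided by the sum of the list. Then $K(J_k,\delta_k)\le2^{k+2}e_k$. The non-empty sets $J_k$, taken by decreasing $k$, are admissible blocks in \eqref{eq:Psi}, so $\Psi_i\le4\sum_k2^ke_k$.

By Lemma~\ref{lem:split}, the list can be split into two sides, each of total weight at least $e_k$. Give the classes on the side of $\delta_k$ the grid $2^{k+1}\mathbb Z$, and the others the grid $2^k+2^{k+1}\mathbb Z$.

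For $\tau\ge0$, write $\tau=\sum_l\xi_l2^l$ with $\xi_l=\lfloor\tau/2^l\rfloor\bmod2$. A class of $J_k$ has age $\xi_k2^k+\sum_{l<k}\xi_l2^l$ if it is on the first side, and $(1-\xi_k)2^k+\sum_{l<k}\xi_l2^l$ if it is on the second. Collect the terms of \eqref{eq:Z} by powers of two. The coefficient of $2^k$ is the weight of the first side if $\xi_k=1$, and that of the second side if $\xi_k=0$. Hence $Z(\tau)\ge\sum_k2^ke_k\ge\Psi_i/4$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $n=|H|\ge1$. We renumber the classes of $H$ freely, since $F$ and $K$ do not depend on priorities.

Suppose that the condition holds, and number the classes so that $P_1\le\dots\le P_n$. Put $\tau_j=(L_1+\dots+L_j)/c\le P_1$. We have $\tau_j<P_j$, because $c\tau_j\le I(H)P_j$. Let $G_j$ consist of the points $\tau_j-mP_j$ and $\tau_j+mP_1$ for $m\ge0$.

The function $Z$ has slope $c$ between its jumps. Its total drop in $(0,\tau_j+mP_1]$ is at most $mL(H)+c\tau_j\le c(\tau_j+mP_1)$, with equality for $m=0$. So the value is $Z(0)=Z(\tau_1)=\dots=Z(\tau_n)$. All the inequalities in the proof of Lemma~\ref{lem:pair} are equalities, and the value is $K(H,d)$.

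Conversely, let $\Phi_i=K(H,d)$. Take optimal grids, which exist by Theorem~\ref{thm:exact}(a), and number the classes as in the proof of Lemma~\ref{lem:pair}. All inequalities there are equalities. Thus $Z(\tau_k)=\Phi_i$ for every $k$, $P_1\le\dots\le P_n$, and both parts of \eqref{eq:pair} are equalities. Since $a_k<P_k$, the points $\tau_0,\dots,\tau_n$ are distinct.

It follows that the only jumps of $Z$ in $(0,\tau_n]$ are a drop of $L_k$ at each $\tau_k$. Therefore $c(\tau_n-\tau_1)=L(H)-L_1$. Let $\tau_1+x>\tau_n$ be the next point of $G_1$, where $x\le P_1$. Then
\[
\Phi_i\le Z(\tau_1+x)\le\Phi_i+c(\tau_1+x-\tau_n)-I_1x .
\]
So $(c-I_1)P_1\ge L(H)-L_1$, that is, $cP_1\ge L(H)$.
\end{proof}

\begin{proof}[Proof of (c)]
The case $i=1$ is trivial, and $i=2$ follows from (b). For $i=3$, the two terms of \eqref{eq:three} come from one block and from two blocks in \eqref{eq:Psi}. If $cP_h\ge L_h+L_k$, then (a) and (b) give the result.

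Otherwise $\sigma=L_k/(c-I_h)$ satisfies $P_h<\sigma<P_k$. Take $G_k=\sigma+P_k\mathbb Z$, and call $0,\sigma,\sigma+P_k,\sigma+2P_k,\dots$ the \emph{marks}. The function $d\tau+I_ka_k(\tau)$ is at least $d\sigma$ at each mark, and has slope $c-I_h$ between marks.

The marks are at least $P_h$ apart. Hence the intervals $(z+L_h/c-P_h,\ z+L_h/c)$, where $z$ is a mark, are disjoint, and we can choose a grid $G_h$ that avoids them all. If $z$ is the last mark not above $\tau\ge0$, then
\[
Z(\tau)\ge d\sigma+(c-I_h)(\tau-z)+I_ha_h(\tau).
\]
Either $\tau-z\ge L_h/c$, or $a_h(\tau)\ge P_h-L_h/c$. In both cases $Z(\tau)\ge d\sigma+(c-I_h)L_h/c$, which is the second term of \eqref{eq:three}. So $\Phi_3\ge\Psi_3$.
\end{proof}

\begin{lemma}\label{lem:sub}
For disjoint sets $J,J'$ and arbitrary $d>0$,
\[
F(J\cup J',d)\le F(J,d)+F(J',d+I(J)).
\]
\end{lemma}
\begin{proof}
Fix grids for $J\cup J'$, and let $Z_J$ be the function \eqref{eq:Z} for $J$ alone. Ages grow at rate at most one. So for $\tau,\sigma\ge0$,
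\[
Z(\tau+\sigma)\le Z_J(\tau)+(d+I(J))\sigma+\sum_{j\in J'}I_ja_j(\tau+\sigma).
\]
Translates of grids are grids, so the infimum over $\sigma$ is at most $Z_J(\tau)+F(J',d+I(J))$. Now take the infimum over $\tau$.
\end{proof}

For $J=H$ and $d=d_i$, the next lemma recovers the bound of Cao et al.

\begin{lemma}\label{lem:pair}
$F(J,d)\le K(J,d)$ for arbitrary $d>0$.
\end{lemma}
\begin{proof}
Fix grids of value $Y$, and let $\tau_j$ be the first non-negative point of $G_j$. Put $I_0=d$, $a_0(\tau)=\tau$ and $\tau_0=0$. Number the classes so that $\tau_0\le\tau_1\le\dots\le\tau_n$. For $0\le j<k\le n$,
\begin{equation}\label{eq:pair}
a_j(\tau_k)\le\tau_k-\tau_j,\quad a_k(\tau_j)\le P_k-(\tau_k-\tau_j).
\end{equation}
The second inequality holds because $G_k$ has no point in $[0,\tau_k)$, and its previous point is at least $\tau_k-P_k$. As $a_k(\tau_k)=0$,
\begin{align*}
(d+I(J))Y&\le\sum_{k=0}^nI_kZ(\tau_k)\\
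&=\sum_{0\le j<k\le n}I_jI_k\big(a_j(\tau_k)+a_k(\tau_j)\big)\\
&\le\sum_{0\le j<k\le n}I_jI_kP_k\\
&\le(d+I(J))K(J,d).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:split}
Positive weights $w_j$ with sum $\omega$ can be split into two sides, each of total weight at least $\sum_{j<k}w_jw_k/\omega$.
\end{lemma}
\begin{proof}
Take the weights in non-increasing order, and put each on the side that is currently lighter. Let $\gamma$ be the difference between the sides. We show by induction that $\gamma\omega\le\sum_jw_j^2$, where all three quantities refer to the weights placed so far.

Let $x$ be the next weight. If $x\le\gamma$, then $(\gamma-x)(\omega+x)\le\gamma\omega$, because $\gamma\le\omega$. Otherwise the new difference is at most $x$, and $x(\omega+x)\le\sum_jw_j^2+x^2$, because no earlier weight is below $x$. At the end, the lighter side weighs $(\omega-\gamma)/2\ge(\omega^2-\sum_jw_j^2)/(2\omega)$, as required.
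\end{proof}

\section{Proof of Theorem \ref{thm:response}}\label{app:response}

\begin{proof}
For the upper bound we follow \cite{source}. Let packet $n$ belong to $f$. Put $\psi=l_n$ if $f$ is LB-regulated, and $\psi=L_f$ if it is LRQ-regulated. For $m\le n$, the regulation constraints give
\[
\sum_{k=m}^{n-1}l_k\le\rho(A_n-A_m)+b^{\rm tot}-\psi .
\]
By Theorem~\ref{thm:main}(b), Lemma~\ref{lem:maxplus} and $\rho\le R_i$, we get $Q_n-A_n\le T_i+(b^{\rm tot}-\psi)/R_i$. Add $l_n/c+T^{\rm var}$. As $R_i<c$, the sum is largest for $l_n=M_f$ under LB, and for $l_n=L_f$ under LRQ. This is \eqref{eq:S}.

For the lower bounds, use one lead packet followed by one round, as in Steps 3 and 4 of Appendix~\ref{app:main}. The batch is the one in the hypothesis, so $X=b^{\rm tot}-\psi_f>0$ and the tagged packet has length $\psi_f$. Let this packet take the full time $\psi_f/c+T^{\rm var}$ to reach the next node. By \eqref{eq:lower}, its response time is at least
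\[
S(f)-\frac{r(\lambda_i-\lambda)}{c(c-r)}-o(1).
\]
A BE lead packet with $\lambda=L_E$ is always allowed. A lead packet of class $j\ne i$ with $\lambda=L_j$ is allowed when $X\ge I_iP_j$. These two choices give all the claims.
\end{proof}

\end{document}
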